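# Q-Functions Collapse at First Order in Smooth Control-Affine Systems with Noisy Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the timestep $h$ is small, Q-learning must resolve a difference $Q_h-V_h$ of order $h$. Tallec, Blier and Ollivier (2019) proved this estimate for a fixed policy in a deterministic environment, assuming that $V_h$ is smooth uniformly in $h$. We prove it, with no assumption on the value function, for smooth control-affine systems with noisy inputs. The noise may depend on the action, and the state process may be arbitrarily degenerate: no ellipticity, bracket condition or large discount rate is required. The result covers fixed Lipschitz policies and the optimal Q-function. We also prove that $(Q_h-V_h)/h$ converges uniformly at a polynomial rate. Without noise the estimate can fail, but for the optimal Q-function it still holds on average over states.

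## 1. Introduction

Many reinforcement learning environments are physical systems observed every $h$ units of time. An action held for one step then has little influence on the return. Following Baird (1994), Tallec et al. (2019) formalized this in their main theorem,
$$Q^\pi_h(s,a)=V^\pi_h(s)+O(h),$$
and built an algorithm around the rescaled advantage $A_h=(Q_h-V_h)/h$.

Their hypotheses concern the unknown value functions. The collapse requires $\nabla V_h^\pi$ to be bounded uniformly in $h$. Convergence of $A_h$ further requires uniformly bounded Hessians and convergent gradients. The authors conjecture an extension to stochastic differential equations, and observe that smoothness can fail in practice.

Noise in every state coordinate regularizes value functions, but physical systems are seldom noisy in this way. A cart-pole with a noisy motor has four coordinates and one source of noise. When noise is degenerate, the value function need not even be Lipschitz, so a proof cannot proceed by checking smoothness. We show that it suffices for the noise to enter through the same channels as the actions.

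We prove three results.

- For smooth control-affine systems with noisy inputs, $Q_h=V_h+hA+O(h^{1+\kappa})$ uniformly in states and actions, for every discount factor and every bounded Hölder reward (Theorem 1).
- The discrete value functions have second-order expansions along the inputs, uniformly in $h$, even when they are not differentiable in other directions (Theorem 2).
- Without noise, the gap can be as large as an arbitrarily small power of $h$ (Theorem 3). The optimal gap is nevertheless $O(h)$ on average, even for discontinuous rewards (Theorem 4).

## 2. Related Work

Jia and Zhou (2023) extend the expansion of Tallec et al. to controlled diffusions. They assume a classically differentiable value function, and their agent returns to a continuous-time policy after the first step. Wiltzer et al. (2024) study return distributions under the same convention. Our agent is discretized at every step, as in Tallec et al.

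Two recent papers are closest to this one. Asero et al. (2026) define the limiting advantage for measurable rewards and policies, without letting the timestep tend to zero. Pham et al. (2026, Lemmas 3.4 and 5.3) obtain $O(h)$ action gaps for the discrete entropy-regularized problem, from a gradient bound valid for large discount rates. Both papers require noise that is elliptic and independent of the action. We remove both requirements, though we ask more of rewards and policies than Asero et al.

For degenerate diffusions, Krylov (1999) and Jakobsen et al. (2019) bound the discretization error of the optimal value by $h^{1/6}$ and $h^{1/4}$. These bounds do not control $A_h$, which involves a division by $h$. Blanc et al. (2022) prove asymptotic gradient regularity for uniformly elliptic dynamic programming equations. Harder and Peitz (2024) study the Hölder regularity of value functions and its sharpness.

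Our proof borrows several classical ideas. We lift the system to a nilpotent group, as Rothschild and Stein (1976) do. We argue by blow-up, following Simon (1997) and, in the presence of a smallest scale, Avellaneda and Lin (1987). The limit is analyzed with the translation argument of Choquet and Deny (1960), used for nilpotent groups by Dynkin and Malyutov (1961), and with the Evans–Krylov theorem.

## 3. Near-Continuous Environments with Noisy Inputs

### 3.1 Framework

States lie in $\mathbb R^n$ and actions in a Polish metric space $\mathcal A$. Let $X_0,\dots,X_m$ be bounded vector fields with bounded derivatives of all orders. The state is driven by an input $v_t\in\mathbb R^m$, with $v_0=0$:
$$ds_t=X_0(s_t)\,dt+\sum_{i=1}^m X_i(s_t)\circ dv^i_t,\qquad dv_t=F(s_t,a_t)\,dt+\Sigma(s_t,a_t)\,dB_t. \tag{1}$$
Here $B$ is an $m$-dimensional Brownian motion and $\circ$ denotes Stratonovich integration.

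**Assumption (H).** The functions $F$ and $\Sigma$ are bounded and Lipschitz in $(s,a)$, and $\Sigma\Sigma^\top\ge\lambda\,\mathrm{Id}_m$ for some $\lambda>0$. The reward $r(s,a)$ is bounded and uniformly Hölder continuous, with any positive exponent.

The fields $X_i$ may vanish or change rank, and their brackets need not span $\mathbb R^n$. Examples include the unicycle and, after smooth truncation at high speeds, the pendulum and the cart-pole. A smooth bounded system $\dot s=f(s,a)$ with finitely many actions is covered after an arbitrarily small perturbation: take $X_0=0$, $X_a=f(\cdot,a)$, $F(s,a)=e_a$ and $\Sigma=\sqrt\lambda\,\mathrm{Id}$.

**Value functions.** Fix $\gamma=e^{-\rho}\in(0,1)$ and $h\in(0,1]$. Let $P^a_t$ be the transition operator of (1) when action $a$ is held for time $t$.

A policy is a Borel map $\pi(s,\omega)\in\mathcal A$, where a fresh uniform seed $\omega\in[0,1]$ is drawn at each step. Let $\Pi$ be a nonempty countable family of policies, Lipschitz in $s$ uniformly in $\pi$ and $\omega$. Let $\chi:\Pi\to[0,\infty)$ be a penalty with infimum zero. Define
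$$Q_h(s,a)=h\,r(s,a)+\gamma^hP^a_hV_h(s),\qquad V_h(s)=\sup_{\pi\in\Pi}\big\{\mathbb E_\omega Q_h(s,\pi(s,\omega))-h\chi(\pi)\big\}. \tag{2}$$
Thus $V_h$ is the bounded fixed point of a $\gamma^h$-contraction $\mathcal T_h$. Three cases are of interest.

- A singleton $\Pi=\{\pi\}$ gives $Q_h^\pi$ and $V_h^\pi$.
- Constant policies with values in a dense subset of $\mathcal A$, with $\chi=0$, give the optimal $Q_h^*$ and $V_h^*$, because $Q_h$ is continuous in $a$. The optimal policy itself may be discontinuous.
- For finite $\mathcal A$, state-independent random policies with a relative entropy penalty give soft Q-functions.

Throughout, $C$ and the constants in $O(\cdot)$ are independent of $h$, $s$ and $a$.

### 3.2 The Collapse Needs No Smoothness of the Value

**Theorem 1.** *Assume (H). There are $C<\infty$ and $\kappa>0$ such that, for all $h\in(0,1]$,*
$$\sup_{s,a}|Q_h(s,a)-V_h(s)|\le Ch. \tag{3}$$
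*Moreover, $V_h$ converges uniformly to a function $V$, and $L^aV:=\lim_{t\to0}(P_t^aV-V)/t$ exists uniformly in $(s,a)$. The function $A=r+L^aV-\rho V$ satisfies*
$$\sup_{s,a}|Q_h(s,a)-V_h(s)-hA(s,a)|\le Ch^{1+\kappa}, \tag{4}$$
$$\sup_{\pi\in\Pi}\big\{\mathbb E_\omega A(s,\pi(s,\omega))-\chi(\pi)\big\}=0\quad\text{for all }s. \tag{5}$$

By (4), the order in (3) is exact unless $A$ vanishes identically. The limit also retains what is needed to choose actions.

**Corollary.** *Under (H), a Borel policy $\pi$ that is greedy for $Q_h^*$ satisfies $V^*_{h'}-V^\pi_{h'}\le C(h+h')^\kappa$ for every $h'\in(0,1]$.*

*Proof.* We have $A_h^*(s,\pi(s))=0$, so (4) gives $A^*_{h'}(s,\pi(s))\ge-C(h+h')^\kappa$. Sum this inequality, with weights $h'\gamma^{ih'}$, along a trajectory of $\pi$ with timestep $h'$, and take expectations. ∎

## 4. Value Functions Are Regular Along the Inputs

### 4.1 Signatures

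We start from a weak and standard estimate in the state variable. Lemmas 1 and 2 and Theorem 2 are proved in the appendix.

**Lemma 1.** *There is $\theta\in(0,1]$ such that $r$ is $\theta$-Hölder, $|V_h|\le C$, and $|V_h(s)-V_h(s')|\le C|s-s'|^\theta$.*

Fix an integer $N\ge2$ with $(N+1)\theta\ge3$. A displacement of size $R^{N+1}$ then changes $V_h$ by $O(R^3)$. It therefore suffices to describe trajectories up to order $N$, which signatures do (see Friz and Victoir, 2010).

**The group.** Take noncommuting symbols $Y_0,\dots,Y_m$. Give $Y_0$ weight 2 and the others weight 1, and let $|I|$ be the total weight of a word $I$. We work in the algebra generated by these symbols, modulo words of weight greater than $N$, with a Euclidean norm $|\cdot|$. The coefficient of $I$ in $g$ is $g[I]$. We identify $v\in\mathbb R^m$ with $\sum_i v^iY_i$.

Let $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_N$ be the Lie algebra generated by the symbols, graded by weight, and let $\mathbb G=\exp\mathfrak g$. The dilation $\delta_R$ is the automorphism multiplying $g[I]$ by $R^{|I|}$. Set
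$$\|g\|=\max_{I\ne\emptyset}|g[I]|^{1/|I|},\qquad D_R=\{g\in\mathbb G:\|g\|\le R\},\qquad t(g)=g[0].$$
Then $\|\delta_Rg\|=R\|g\|$, $\|gg'\|\le\|g\|+\|g'\|$, and $t$ is additive. Write $\mathbb G_h=\{g:t(g)\in h\mathbb Z\}$ for $h>0$, and $\mathbb G_0=\mathbb G$.

The signature of an input $v$ is the $\mathbb G$-valued solution of the Itô equation
$$dZ_t=Z_t\,d\Xi_t,\qquad Z_0=1,\qquad d\Xi=Y_0\,dt+dv+\tfrac12\sum_{i,j\ge1}Y_iY_j\,d\langle v^i,v^j\rangle. \tag{6}$$
For $I=i_1\cdots i_k$, let $X_I=X_{i_1}\cdots X_{i_k}$, viewed as a differential operator, and put
$$s\cdot g=\sum_{|I|\le N}g[I]\,(X_I\,\mathrm{id})(s).$$

**Polynomials.** Let $\mathcal P$ consist of the functions $p(g)=\sum_{|I|\le2}p_I\,g[I]$, with $|p|=\sum_I|p_I|$. This space is invariant under translations and dilations. It contains $g[i]g[j]=g[ij]+g[ji]$ for $i,j\ge1$. Uniformly for $h\ge0$ and positive $R\ge\sqrt h$,
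$$\sup_{D_R\cap\mathbb G_h}|p(g)|\asymp\sum_IR^{|I|}|p_I|. \tag{7}$$
Indeed, the slice $t=0$ determines every coefficient except $p_0$, and $D_R\cap\mathbb G_h$ contains $\exp(tY_0)$ for some $t\in[R^2/2,R^2]$. Finally, set
$$\mathcal L^{s,a}p=p_0+\sum_{i\ge1}F_i(s,a)\,p_i+\tfrac12\sum_{i,j\ge1}(\Sigma\Sigma^\top)_{ij}(s,a)\,p_{ij}.$$

**Lemma 2.** *Let $W$ satisfy the bounds of Lemma 1. Let $s_t$ solve (1) from $s$ with adapted actions. For $t\le1$, $g,g'\in\mathbb G$ and $p\in\mathcal P$:*

*(a) $|W((s\cdot g)\cdot g')-W(s\cdot(gg'))|\le C(\|g\|+\|g'\|)^3$.*

*(b) $\mathbb E\|Z_t\|^q\le C_qt^{q/2}$ for all $q\ge1$, and $\mathbb E|W(s_t)-W(s\cdot Z_t)|\le Ct^{3/2}$.*

*(c) $\mathbb Ep(gZ_t)-p(g)=\mathbb E\int_0^t\mathcal L^{s_\tau,a_\tau}p\,d\tau+O\big(|p|\,t\,(\|g\|+\sqrt t)\big)$. The error term vanishes for inputs without drift.*

### 4.2 A Timestep-Uniform Expansion

**Theorem 2.** *Assume (H). There is $\beta\in(0,1]$ such that, for every $h$ and $s$, some $p_{h,s}\in\mathcal P$ satisfies $|p_{h,s}|\le C$ and*
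$$|V_h(s\cdot g)-p_{h,s}(g)|\le C(\sqrt h+\|g\|)^{2+\beta}\qquad(g\in\mathbb G_h). \tag{8}$$

This estimate takes the place of the smoothness assumptions in Tallec et al.

*Proof of Theorem 1.* Write $p=p_{h,s}$. Since $Z_h\in\mathbb G_h$, Lemma 2(b) and (8) give
$$P_h^aV_h(s)-V_h(s)=\mathbb Ep(Z_h)-p(1)+O(h^{1+\beta/2}).$$
By Lemma 2(c), the right side is $h\mathcal L^{s,a}p+O(h^{1+\beta/2})$. Therefore
$$A_h(s,a)=r(s,a)+\mathcal L^{s,a}p_{h,s}-\rho V_h(s)+O(h^{\beta/2}), \tag{9}$$
which proves (3).

By Lemma 1, some sequence $V_{h_k}$, with $h_k\to0$, converges locally uniformly to a bounded $\theta$-Hölder function $V$. For each $s$, let $p_s$ be a limit point of $p_{h_k,s}$. Passing to the limit in (8) gives
$$|V(s\cdot g)-p_s(g)|\le C\|g\|^{2+\beta}\qquad(g\in\mathbb G).$$
The computation above, applied to $V$, shows that $P^a_hV(s)-V(s)=h\mathcal L^{s,a}p_s+O(h^{1+\beta/2})$ for every $h$. Thus $L^aV(s)$ exists uniformly and equals $\mathcal L^{s,a}p_s$. Passing to the limit in (2), using (9), proves (5).

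It follows that $\|\mathcal T_hV-V\|_\infty\le Ch^{1+\beta/2}$. By contraction, $\|V_h-V\|_\infty\le Ch^{\beta/2}$ for every $h$. Comparing the two expansions through (7) gives
$$|p_{h,s}-p_s|\le C\big(h^{\beta/2}R^{-2}+R^\beta\big)\qquad(\sqrt h\le R\le1).$$
Take $R=h^{\beta/6}$ and use (9). This proves (4) with $\kappa=\beta^2/6$. ∎

## 5. What Remains Without Noise

### 5.1 The Uniform Bound Can Fail

**Theorem 3.** *There is a smooth one-dimensional environment satisfying (H), except that $\Sigma=0$, such that for every $\rho\in(0,1)$ and $h\in(0,1]$,*
$$V_h^*(s)-Q_h^*(s,1)\ge c_\rho h^\rho\qquad\text{for }s\in[-h/4,0],$$
*with $c_\rho>0$. A constant policy is optimal, so the bound (3) also fails for a fixed smooth policy.*

*Proof.* Take $X_0$ nondecreasing with $X_0(s)=s$ on $[-3,3]$. Let $X_1=1$, $\mathcal A=\{0,1\}$ and $F(s,a)=a$. Let $r=r(s)$ be smooth and nonincreasing, equal to $0$ on $(-\infty,1]$ and to $-1$ on $[2,\infty)$.

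Always playing $0$ keeps the state as low as possible, so it is optimal, and $V_h^*=0$ on $(-\infty,0]$. From $s\in[-h/4,0]$, action $1$ leads to $s'=e^hs+e^h-1\ge h/4$. From $s'$, the state stays above $2$ after time $\log(8/h)$. Hence $V_h^*(s')\le-c_\rho h^\rho$. ∎

The unstable equilibrium is the mechanism of Harder and Peitz (2024, Proposition 3). If we replace $X_1$ by $0$ and $\Sigma$ by $1$, then (H) holds and $V$ is not Lipschitz at $0$. So (H) does not imply the smoothness assumed in earlier expansions.

### 5.2 The Optimal Gap Is First Order on Average

Consider any equation $ds=b(s,a)\,dt+\sigma(s,a)\,dB$ with Borel coefficients that are smooth in $s$ with bounded derivatives. The case $\sigma=0$ is allowed. Let $L^a$ be its generator and $(L^a)^*$ the formal adjoint.

**Theorem 4.** *For every bounded Borel reward, every smooth compactly supported probability density $\varphi$, every action $a$ and every $h\in(0,1]$,*
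$$\int|Q_h^*(s,a)-V_h^*(s)|\,\varphi(s)\,ds\le h\,\|r\|_\infty\Big(2+\frac{\|(L^a)^*\varphi\|_{L^1}}{1-\gamma}\Big).$$

*Proof.* For $f\in C_c^\infty$, the backward Kolmogorov equation gives
$$\int(P_h^af-f)\varphi=\int_0^h\!\!\int P^a_tf\,(L^a)^*\varphi\,ds\,dt.$$
The signed measure $\varphi P^a_h-\varphi$ therefore has total variation at most $h\|(L^a)^*\varphi\|_{L^1}$.

The function $V^*_h$ is universally measurable (Bertsekas and Shreve, 1978, Ch. 9), and $\|V_h^*\|_\infty\le h\|r\|_\infty/(1-\gamma^h)\le\|r\|_\infty/(1-\gamma)$. Since $Q^*_h\le V^*_h$,
$$|Q_h^*-V_h^*|=-hr+(1-\gamma^h)V_h^*+\gamma^h(V_h^*-P_h^aV_h^*).$$
Integrate against $\varphi$. ∎

This is a discrete form of the classical observation that the Bellman inequality makes $L^aV^*$ a measure (Krylov, 1980, Ch. 4). No $L^q$ norm with $q>1$ can replace $L^1$: in Theorem 3, that norm of $A_h^*(\cdot,1)$ near $0$ is at least a multiple of $h^{\rho-1+1/q}$.

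## 6. Discussion

**The exponent.** The order in (3) is sharp. The exponent $\kappa$ and the constants come from a compactness argument, and we have no explicit values for them.

**Policies.** Theorem 1 imposes no regularity on optimal policies, but a fixed policy must be Lipschitz. Evaluation of an arbitrary discontinuous policy is not covered.

**Unbounded systems.** Boundedness of the data gives estimates that are uniform over the state space. We have not treated unbounded fields or rewards.

## 7. Conclusion

In smooth control-affine systems, noise in the inputs is enough for the Q-function to collapse at first order and for the rescaled advantage to converge uniformly. This establishes the stochastic extension conjectured by Tallec et al. for these systems, with hypotheses on the environment and the policies only.

## Appendix A. Proofs

Sections A.1–A.3 collect the tools. Section A.4 shows that a failure of Theorem 2 would produce a solution $u\notin\mathcal P$ of a translation-invariant Bellman equation. Section A.5 shows that $u\in\mathcal P$.

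### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Equation (2) gives $\|V_h\|_\infty\le\|r\|_\infty/(1-\gamma)$. The Itô coefficients of (1) are Lipschitz in $(s,a)$. Run one step from $s$ and from $s'$ with the same policy, seed and Brownian motion. Gronwall's lemma gives $\mathbb E|s_h-s_h'|^2\le e^{2C_1h}|s-s'|^2$.

Choose $\theta\le1$ no larger than the Hölder exponent of $r$, with $C_1\theta\le\rho/2$. By Jensen's inequality, the Hölder seminorms satisfy
$$[\mathcal T_hW]_\theta\le Ch+e^{-\rho h/2}[W]_\theta.$$
Iterating from $W=0$ proves the claim. ∎

*Proof of Lemma 2.* (a) We may assume $R=\|g\|+\|g'\|\le1$. Since the $Y_i$ generate $\mathfrak g$, Chow's theorem and compactness express every element of $D_1$ as a product of boundedly many factors $\exp(\tau Y_i)$, with $\tau$ bounded. After dilation, $g$ and $g'$ are such products with $|\tau|\le CR$ for $i\ge1$ and $|\tau|\le CR^2$ for $i=0$.

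By Taylor's formula, following the corresponding flows of the $X_i$ from $s$ leads to $s\cdot g+O(R^{N+1})$. Apply this to the products representing $g$, $g'$ and $gg'$. The flows are Lipschitz, so $(s\cdot g)\cdot g'=s\cdot(gg')+O(R^{N+1})$. Now use $(N+1)\theta\ge3$.

(b) For smooth $f$, Itô's formula reads $df(s_t)=\sum_IX_If(s_t)\,d\Xi_t[I]$. By the Burkholder–Davis–Gundy inequality, integration against $d\Xi[I]$ over $[0,t]$ contributes a factor $C_qt^{|I|/2}$ in $L^q$, for $q\ge2$. Applied to (6), this proves the moment bounds. Iterating Itô's formula from $f=\mathrm{id}$ until the total weight exceeds $N$ gives $\|s_t-s\cdot Z_t\|_{L^2}\le Ct^{(N+1)/2}$. The second claim follows.

(c) The polynomial $p(g\,\cdot)$ has the same coefficients of weight 2 as $p$. Its coefficients of weight 1 differ by $O(|p|\|g\|)$. It remains to use $Z_t[0]=t$ and
$$\mathbb EZ_t[i]=\mathbb E\int_0^tF_i\,d\tau,\qquad \mathbb EZ_t[ij]=\mathbb E\int_0^t\big(v^iF_j+\tfrac12(\Sigma\Sigma^\top)_{ij}\big)\,d\tau.\qquad∎$$

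### A.2 Smoothing and Support

Consider two inputs driven by the same Brownian motion, with bounded adapted drifts $f,f'$ and volatilities $\sigma,\sigma'$. Gronwall's lemma in the linear equation (6) gives
$$\|Z_T-Z_T'\|_{L^2}\le C_T\sup_{t\le T}\big\||f_t-f_t'|+|\sigma_t-\sigma_t'|\big\|_{L^4}. \tag{10}$$

Let $\mathcal K$ be the compact set of matrices with $|\sigma|\le\sup|\Sigma|$ and $\sigma\sigma^\top\ge\lambda\,\mathrm{Id}$. For $\sigma\in\mathcal K$, let $\mu_{t,\sigma}$ be the law at time $t$ of the signature of $\sigma B$. Write $g\mu$ for the image of a measure $\mu$ under left multiplication by $g$.

**Lemma 3.** *(a) If $t(g)=0$ and $\sigma,\sigma'\in\mathcal K$, then*
$$\|g\mu_{1,\sigma}-\mu_{1,\sigma'}\|_{TV}\le C(|g-1|+|\sigma-\sigma'|).$$
*(b) If action $a$ is held from state $s$, then $\|\mathrm{Law}(Z_h)-\mu_{h,\Sigma(s,a)}\|_{TV}\le C\sqrt h$.*

*Proof.* (a) We use the following form of Hörmander's theorem. Suppose an SDE has polynomial coefficients, and its flow, the derivatives of the flow and the inverse Jacobian have moments of all orders. Under the parabolic bracket condition, its solution at time 1 is smooth and nondegenerate in Malliavin's sense (Hairer, 2011). It therefore has a Schwartz density (Nualart, 2006, Proposition 2.1.5).

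For the input $B$, the process $x_t=e^{-tY_0}Z_t$ lies in the group $\{t=0\}$ and solves
$$dx=(xY_0-Y_0x)\,dt+x\circ dB.$$
In exponential coordinates, its flow $x\mapsto e^{-tY_0}xZ_t$ and the inverse flow are polynomial, with coefficients having all moments. Brackets with the drift produce the left-invariant fields $\mathrm{ad}_{Y_0}^kY_i$, $i\ge1$, which generate the Lie algebra of this group. Hence $\mu_{1,\mathrm{Id}}$ has a Schwartz density on the slice $\{t=1\}$.

Let $\Phi_\sigma$ be the automorphism fixing $Y_0$ and acting on $\mathbb R^m$ by $\sigma$. Then $g\mu_{1,\sigma}$ is the image of $\mu_{1,\mathrm{Id}}$ under $x\mapsto g\Phi_\sigma(x)$. This map and its inverse are polynomial, with coefficients smooth in $(g,\sigma)$. The image density is therefore locally Lipschitz in $(g,\sigma)$ as an element of $L^1$. This proves (a) for $|g-1|\le1$, and the other case is trivial.

(b) We freeze the coefficients near the end of the step, an idea of Fournier and Printems (2010). Put $\tau_j=2^{-j}h$, $t_j=h-\tau_j$, $\sigma_j=\Sigma(s_{t_j},a)$ and
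$$\nu_j=\mathbb E\big[Z_{t_j}\mu_{\tau_j,\sigma_j}\big].$$
Then $\nu_0=\mu_{h,\Sigma(s,a)}$, and $\nu_j\to\mathrm{Law}(Z_h)$ weakly. Let $\eta$ and $\bar\eta$ be the signatures of $v$ and $\sigma_jB$ over $[t_j,t_{j+1}]$. We have
$$\nu_j=\mathbb E\big[Z_{t_j}\bar\eta\,\mu_{\tau_{j+1},\sigma_j}\big],\qquad \nu_{j+1}=\mathbb E\big[Z_{t_j}\eta\,\mu_{\tau_{j+1},\sigma_{j+1}}\big].$$
After this interval is rescaled to length 1, the coefficients of the two inputs differ by $O(\sqrt{\tau_j})$ in $L^4$. By (10) and Cauchy–Schwarz,
$$\mathbb E\big|\delta_{\tau_{j+1}^{-1/2}}(\bar\eta^{-1}\eta)-1\big|+\mathbb E|\sigma_{j+1}-\sigma_j|\le C\sqrt{\tau_j}.$$
Part (a) gives $\|\nu_{j+1}-\nu_j\|_{TV}\le C\sqrt{\tau_j}$. Sum over $j$. ∎

Let $\mathbb S\subset\mathbb G$ be the set of signatures, at positive times, of deterministic Lipschitz inputs. It is invariant under dilations. It has nonempty interior by the accessibility theorem: a bracket-generating family of vector fields has reachable sets with nonempty interior (Jurdjevic, 1997, Ch. 3). The next lemma is a uniform support theorem in the spirit of Stroock and Varadhan (1972).

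**Lemma 4.** *Let $\eta\in\mathbb S$, $T=t(\eta)$, and let $\mathcal O$ be a neighborhood of $\eta$. There is $q>0$ such that*
$$\mathbb P(Z_{R^2T}\in\delta_R\mathcal O)\ge q$$
*for every $R>0$ and every input $v=\int\sigma\,dB$ with $\sigma$ progressively measurable and $\mathcal K$-valued.*

*Proof.* By scaling, take $R=1$. Let $\phi$ be a Lipschitz input whose signature $\eta_t$ ends at $\eta$, and put $y=v-\phi$. Fix $\zeta\in(0,1)$ and $k>0$. Let $\tau$ be the minimum of $T$ and the first time at which $|y|=\zeta$.

Girsanov's theorem gives a measure $\mathbb P'$ under which $dy=-ky\,dt+\sigma\,dB'$ on $[0,\tau]$. The added drift is bounded, so $\mathbb E(d\mathbb P'/d\mathbb P)^2\le C_k$, uniformly in $\sigma$. Under $\mathbb P'$, the drift of $|y|^4$ is at most $-4k|y|^4+C|y|^2\le C/k$. Hence
$$\mathbb P'(\tau<T)\le C/(k\zeta^4).$$

Apply Itô's formula to $\tilde Z=Ze^{-y}$. The terms containing $k$ cancel, because the derivative of $e^{-y}$ in the direction $y$ is $-ye^{-y}$. The other coefficients of $\tilde Z^{-1}d\tilde Z$ are polynomials in $y$ with bounded coefficients. At $y=0$, the martingale terms cancel. So do the second-order terms, which are $\frac12\Gamma+\frac12\Gamma-\Gamma$ with $\Gamma=\sum(\sigma\sigma^\top)_{ij}Y_iY_j$. Thus, on $[0,\tau]$,
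$$d\tilde Z=\tilde Z\big[(Y_0+\dot\phi+O(\zeta))\,dt+O(\zeta)\,dB'\big],$$
with constants independent of $k$. Gronwall's lemma gives $\mathbb E'|\tilde Z_\tau-\eta_\tau|^2\le C\zeta^2$.

Choose $\zeta$ small and then $k$ large. This gives $\mathbb P'(Z_T\in\mathcal O)\ge1/2$. By Cauchy–Schwarz, $\mathbb P(Z_T\in\mathcal O)\ge1/(4C_k)$. ∎

### A.3 Polynomial Approximation

For a locally bounded function $u$ on $\mathbb G_\varepsilon$ and a positive $R\ge\sqrt\varepsilon$, define
$$E(u,R)=\min_{p\in\mathcal P}\ \sup_{D_R\cap\mathbb G_\varepsilon}|u-p|.$$
Balls are always intersected with the domain of the function. The following bounds are the usual Campanato estimates.

**Lemma 5.** *Let $\varepsilon\in[0,1]$ and $J\ge0$. Put $E_j=E(u,2^j)$, and let $p^{(j)}$ be a minimizer.*

*(a) $\sup_{D_{2^J}}|u-p^{(0)}|\le C\sum_{j=0}^J4^{J-j}E_j$.*

*(b) If $2^{-J}\ge\sqrt\varepsilon$, then $\operatorname{osc}_{D_{2^{-J}}}u\le C2^{-J}\sup_{D_1}|u|+C\sum_{j=0}^J2^{j-J}E_{-j}$.*

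*(c) If $E_j\le2^{j/2}$ for all $j\ge0$, then $|u(g)-p(g)|\le C(1+\|g\|)^{1/2}$ for some $p\in\mathcal P$ and all $g$.*

*Proof.* By (7), $|p^{(j+1)}_I-p^{(j)}_I|\le C2^{-j|I|}E_{j+1}$. Summing upward from $j=0$ proves (a). Summing downward proves (b), since constant terms do not affect oscillations. In (c), each nonconstant coefficient $p_I^{(J)}$ converges, with error $O(2^{J(1/2-|I|)})$. Take these limits together with the constant coefficient of $p^{(0)}$. The resulting $p$ differs from $p^{(J)}$ by $O(2^{J/2})$ on $D_{2^J}$. ∎

### A.4 Proof of Theorem 2: The Blow-Up

For $R\in\{2^j\sqrt h:j\ge0\}$, let $e_h(R)$ be the supremum over $s$ of $E(g\mapsto V_h(s\cdot g),R)$, computed on $\mathbb G_h$. It suffices to find $\beta\in(0,1]$ such that
$$e_h(R)\le CR^{2+\beta}. \tag{11}$$
Indeed, Lemma 5(a), after dilation by $\sqrt h$, then gives (8). Equation (7) at $R=1$ gives $|p_{h,s}|\le C$.

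Suppose that (11) fails for every $\beta$.

**Choice of scale.** For each integer $k\ge2/\theta$, put $\beta=1/k$ and
$$\psi(R)=\max\big\{R^{2+\beta},\ (k\sqrt h)^{3/2+\beta}R^{1/2}\big\}.$$
The second term will force slow growth of the limit when the chosen scale stays comparable to $\sqrt h$.

Since $R^{2+\beta}\le\psi(R)\le k^2R^{2+\beta}$, we can choose $h$ with $\sup_Re_h(R)/\psi(R)\ge k$. The supremum is attained, because $e_h\le C$ and the radii are discrete. Let $R$ attain it and put $M=e_h(R)$. Then $C\ge M\ge kR^{2+\beta}$, so $R\to0$ as $k\to\infty$.

Choose a state $\bar s$ whose approximation error at radius $R$ is at least $M/2$, and a minimizing polynomial $p$. All these objects depend on $k$. Set $\varepsilon_k=h/R^2$ and
$$u_k(g)=\frac{V_h(\bar s\cdot\delta_Rg)-p(\delta_Rg)}{M}\qquad(g\in\mathbb G_{\varepsilon_k}).$$
Then $E(u_k,1)\ge1/2$. Each $\varepsilon_k$ is a power of $1/4$, so along a subsequence we are in one of two cases.

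- In the *discrete case*, $\varepsilon_k=\varepsilon>0$ is constant. We put $\mathbb D=\varepsilon\mathbb Z$.
- In the *continuous case*, $\varepsilon_k\to\varepsilon=0$. We let $\mathbb D$ be the dyadic rationals.

**Bounds.** Maximality of $R$ gives, whenever $2^jR\ge\sqrt h$,
$$\frac{e_h(2^jR)}M\le\frac{\psi(2^jR)}{\psi(R)}\le\max\{2^{j/2},2^{(2+\beta)j}\}. \tag{12}$$
In the discrete case, the middle term equals $2^{j/2}$ for fixed $j$ and large $k$.

Lemma 5(a) yields $\sup_{D_{2^J}}|u_k|\le C(J+1)2^{(2+\beta)J}$. In particular,
$$|u_k(g)|\le C(1+\|g\|)^3. \tag{13}$$
Taking $2^JR\in[1,2)$ and using (7), we also get $|p|\le CMR^{-2-\beta}\log(2/R)$. These constants do not depend on $k$. Hence
$$R^{2+\theta}+|p|R^3=o(M). \tag{14}$$
By Lemma 2(a) and (14), for fixed $j$ and uniformly for bounded $g\in\mathbb G_{\varepsilon_k}$,
$$E(u_k(g\,\cdot),2^j)\le e_h(2^jR)/M+o(1). \tag{15}$$

**The rescaled Bellman equation.** A *strategy* is a sequence of $\Pi$-valued random variables $\pi_i$, each determined by the Brownian path up to time $ih$ and the earlier seeds. The same strategy can be run from any initial state. With $\rho_h=(\gamma^{-h}-1)/h\le C$, equation (2) becomes
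$$V_h(s)=\sup_\pi\mathbb E\big[h\gamma^{-h}\big(r(s,a)-\chi(\pi)\big)-h\rho_hV_h(s)+V_h(s_h)\big],\qquad a=\pi(s,\omega).$$
Fix a positive $T\in\mathbb D$. For large $k$, iterate this identity $T/\varepsilon_k$ times from $\bar s\cdot\delta_Rg$, with $g\in\mathbb G_{\varepsilon_k}$ bounded. Countability of $\Pi$ provides measurable near-optimal choices.

By Lemma 2(a,b), the terminal value can be replaced by $V_h(\bar s\cdot((\delta_Rg)Z_{R^2T}))$ with mean error $O(R^3)$. Apply Lemma 2(c) to its polynomial part.

The state stays within $O(R)$ of $\bar s$ in every $L^q$. In the running terms, replace it by $\bar s$, and replace the $i$th action by $\pi_i(\bar s,\omega_i)$. The total error is $O(R^{2+\theta}+|p|R^3)$. By (14), uniformly for bounded $g$,
$$u_k(g)=\sup_{\text{strategies}}\mathbb E\Big[\varepsilon_k\sum_{i<T/\varepsilon_k}b_k(\pi_i)+u_k(g\hat Z_T)\Big]+o(1). \tag{16}$$
Here $\hat Z_T=\delta_{1/R}Z_{R^2T}$ and, with $a=\pi(\bar s,\omega)$,
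$$b_k(\pi)=\frac{R^2}M\,\mathbb E_\omega\Big[\gamma^{-h}\big(r(\bar s,a)-\chi(\pi)\big)-\rho_hV_h(\bar s)+\mathcal L^{\bar s,a}p\Big].$$
The rewards $b_k$ do not depend on $g$.

Let $\bar v$ be the rescaled input with no drift and with volatility $\Sigma(\bar s,\pi_i(\bar s,\omega_i))$ during step $i$. Its signature $\bar Z$ does not depend on $g$ either. By (10), $\|\hat Z_T-\bar Z_T\|_{L^2}=O(R)$, uniformly over strategies.

**Compactness.** In the continuous case, (12), (13), (15) and Lemma 5(b) give
$$\operatorname{osc}_{gD_{2^{-J}}}u_k\le C2^{-J/2}+o(1)$$
for fixed $J$, uniformly for $g$ in a bounded set.

In the discrete case, take $T=\varepsilon$ in (16). By Lemma 3, the laws of $\hat Z_\varepsilon$ and $\bar Z_\varepsilon$ differ by $o(1)$ in total variation. Using (13), the moment bounds and Cauchy–Schwarz, we may replace one by the other. For bounded $g,g'$ with $t(g)=t(g')$, Lemma 3(a) then gives
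$$|u_k(g)-u_k(g')|\le\sup_{\sigma\in\mathcal K}\Big|\int u_k\,d(g\mu_{\varepsilon,\sigma}-g'\mu_{\varepsilon,\sigma})\Big|+o(1)\le C|g-g'|^{1/2}+o(1). \tag{17}$$

In both cases, the Arzelà–Ascoli argument provides a subsequence and a continuous function $u$ on $\mathbb G_\varepsilon$ such that $u_k-u\to0$ uniformly on bounded subsets of $\mathbb G_{\varepsilon_k}$.

**Properties of the limit.** The function $u$ satisfies (13) and $E(u,1)\ge1/2$. By (12) and (15), for every $g\in\mathbb G_\varepsilon$,
$$E(u(g\,\cdot),2^j)\le\begin{cases}2^{j/2}&\text{for }j\ge0,\text{ in the discrete case},\\ \max\{2^{j/2},4^j\}&\text{for }j\in\mathbb Z,\text{ in the continuous case}.\end{cases} \tag{18}$$
The moment bounds and (13) allow us to pass to the limit in (16):
$$u(g)=\lim_{k\to\infty}\ \sup_{\text{strategies}}\mathbb E\Big[\varepsilon_k\sum_{i<T/\varepsilon_k}b_k(\pi_i)+u(g\bar Z_T)\Big]\qquad(0<T\in\mathbb D). \tag{19}$$
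This holds first when $t(g)\in\mathbb D$, and then on all of $\mathbb G_\varepsilon$ by continuity.

Subtracting an element of $\mathcal P$ from $u$ preserves (18). It also preserves (19), with modified rewards $b_k$, by the driftless case of Lemma 2(c).

### A.5 Proof of Theorem 2: The Limit Is a Polynomial

We show that $u\in\mathcal P$, which contradicts $E(u,1)\ge1/2$.

**Step 1: a maximum principle for differences.** Call $c\in\mathbb G_\varepsilon$ *central* if $t(c)\in\mathbb D$ and $u(gcg')=u(gg'c)$ for all $g,g'\in\mathbb G_\varepsilon$. Then $c^{-1}$ is central too.

Let $\mathbb G^{>j}=\exp(\bigoplus_{i>j}\mathfrak g_i)$, a normal subgroup. Commutators with elements of $\exp\mathfrak g_j$ lie in $\mathbb G^{>j}$ and have time coordinate zero. So if $u$ is invariant under $\mathbb G^{>j}\cap\mathbb G_\varepsilon$, every $c\in\exp\mathfrak g_j$ with $t(c)\in\mathbb D$ is central. Such an element satisfies $\|c^J\|=J^{1/j}\|c\|$ for $J\ge1$.

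For central $c$, let $w$ be one of
$$w_1(g)=u(g)-u(gc),\qquad w_2(g)=u(g)-\tfrac12u(gc)-\tfrac12u(gc^{-1}).$$
In (19), use a strategy that is nearly optimal for $g$ also at $gc$ and $gc^{-1}$. The running rewards cancel, and centrality gives
$$w(g)\le\sup\mathbb E\,w(gZ_T),$$
where the supremum is over the inputs of Lemma 4.

Suppose $S=\sup w$ is finite. Let $\eta\in\mathbb S$ have $t(\eta)\in\mathbb D$, and let $\mathcal O$ be a neighborhood of $\eta$. Lemma 4 gives $q>0$ such that
$$S-w(g)\ge q\inf_{g\,\delta_{2^l}\mathcal O}(S-w)\qquad\text{for all }g\text{ and all integers }l\ge0. \tag{20}$$

Suppose also that the family $\{w(g\,\cdot)\}_g$ is equicontinuous, and choose $g_\nu$ with $w(g_\nu)\to S$. Taking $l=0$ and shrinking $\mathcal O$ in (20) shows that $w(g_\nu\eta)\to S$ for every such $\eta$.

Given $J$, we can find $\eta$ with $t(\eta)\in\mathbb D$ and $\eta c^i\in\mathbb S$ for all $|i|\le J$. To do so, dilate an interior point of $\mathbb S$ with dyadic time by a large power of 2. Hence $w(g_\nu\eta c^i)\to S$ for all $|i|\le J$. Sum over $0\le i<J$ for $w_1$, and over $|i|<J$ with weights $J-|i|$ for $w_2$. Under the stated boundedness and equicontinuity conditions, we obtain respectively
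$$J\sup w_1\le\sup_g\big[u(g)-u(gc^J)\big], \tag{21}$$
$$J^2\sup w_2\le\sup_g\big[u(g)-\tfrac12u(gc^J)-\tfrac12u(gc^{-J})\big]. \tag{22}$$

**Step 2: the discrete case.** Apply Lemma 5(c) to every $u(g\,\cdot)$, and subtract from $u$ the polynomial obtained at $g=1$. The polynomials at the other base points then have sublinear growth, so they are constant by (7). Thus
$$|u(gg')-u(g)|\le C(1+\|g'\|)^{1/2}.$$
The argument for (17), applied to (19) with $T=\varepsilon$, shows that the functions $u(g\,\cdot)-u(g)$ are equicontinuous.

Proceed by downward induction on $j=N,\dots,1$, assuming invariance under $\mathbb G^{>j}\cap\mathbb G_\varepsilon$. For $c\in\exp\mathfrak g_j\cap\mathbb G_\varepsilon$, inequality (21) applies and its right side is $O(J^{1/2})$. Hence $u\le u(\cdot\,c)$. The same holds for $c^{-1}$, so $u$ is invariant under $c$. At the end of the induction $u$ is constant, which settles the discrete case.

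**Step 3: the continuous case, weights at least 3.** For $g\in\mathbb G$ and $l\ge0$, let $u^{g,l}$ be the function $4^{-l}u(g\,\delta_{2^l}\cdot)$ minus its best polynomial approximation on $D_1$. These functions satisfy (18). By Lemma 5(a,b), they form a locally bounded and equicontinuous family.

Let $c\in\exp\mathfrak g_j$ with $j\ge3$. Every polynomial is invariant under right multiplication by $c$. Therefore $w_1(g\,\cdot)=u^{g,0}-u^{g,0}(\cdot\,c)$, so $w_1$ is bounded and its translates are equicontinuous. By (18), the right side of (21) is $O(J^{2/j})=o(J)$. Downward induction, as in Step 2, shows that $u$ is invariant under $\mathbb G^{>2}$.

**Step 4: weight 2.** Fix $c\in\exp\mathfrak g_2$ with $t(c)$ positive and dyadic. It is central by Step 3. For $p\in\mathcal P$, the difference $p(\cdot\,c)-p$ is constant. As in Step 3, $w_2$ is therefore bounded and has equicontinuous translates. Moreover, (18) gives
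$$|u(gc^J)+u(gc^{-J})-2u(g)|\le CJ. \tag{23}$$
By (22), $w_2\le0$. Hence $w_1(gc^i)$ is nonincreasing in $i$. Let $w^+(g)$ and $w^-(g)$ be its limits as $i\to-\infty$ and $i\to+\infty$, and put
$$m_J(g)=\frac{u(g)-u(gc^J)}J=\frac1J\sum_{i=0}^{J-1}w_1(gc^i).$$
Then $m_J(g)\to w^-(g)$ and $m_J(gc^{-J})\to w^+(g)$. By (23), both limits are finite.

Take $J=4^l$, so that $c^J=\delta_{2^l}c$. Up to an additive constant,
$$m_J(\delta_{2^l}g)=u^{1,l}(g)-u^{1,l}(gc).$$
These functions of $g$ are equicontinuous. Since $\delta_{2^{-l}}g\to1$ for fixed $g$, equicontinuity at $1$ and at $c^{-1}$ shows that $w^-$ and $w^+$ do not depend on $g$. In particular, $\sup w_1=w^+<\infty$.

Suppose $d=w^+-w^->0$. By equicontinuity, there is an open neighborhood $\mathcal N$ of $1$ such that $m_J\le w^+-d/2$ on $\delta_{2^l}\mathcal N$ for all large $l$. Monotonicity gives $w_1(gc^J)\le m_J(g)$. Therefore
$$w_1\le w^+-d/2\quad\text{on }\delta_{2^l}\Omega,\qquad\text{where }\Omega=\mathcal N\,c\,\mathbb G^{>2}.$$

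The open set $\Omega$ contains an element $\eta\in\mathbb S$ with $t(\eta)=t(c)$: take a loop of duration $t(c)$ whose signed areas are those of $c$. Let $\mathcal O\subset\Omega$ be a compact neighborhood of $\eta$. For any fixed $g$, we have $g\,\delta_{2^l}\mathcal O\subset\delta_{2^l}\Omega$ when $l$ is large. Now (20) gives $w^+-w_1(g)\ge qd/2$ for every $g$. This contradicts $\sup w_1=w^+$. Hence $d=0$ and $w_1$ is constant.

The set of $\xi\in\mathfrak g_2$ for which $u(\cdot\,e^\xi)-u$ is constant is a closed additive subgroup. It contains a dense subset of a half-space, so it is all of $\mathfrak g_2$. The constant is continuous and additive in $\xi$, hence linear. After subtracting an element of $\mathcal P$, we therefore have
$$u(g)=f(g[1],\dots,g[m]).$$
Here $f$ is continuous. By (18) and Lemma 5(a), $|f(x)|\le C(1+|x|)^2\log(2+|x|)$.

**Step 5: weight 1.** Equation (19) with $T=1$ shows that $\sup_\pi b_k(\pi)$ stays bounded as $k\to\infty$. For symmetric matrices $H$, define
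$$G_k(H)=\sup_{\pi\in\Pi}\Big\{b_k(\pi)+\tfrac12\mathbb E_\omega\operatorname{tr}\big[(\Sigma\Sigma^\top)(\bar s,\pi(\bar s,\omega))\,H\big]\Big\}.$$
These functions are convex, with common Lipschitz and ellipticity constants. A subsequence converges locally uniformly to a convex, uniformly elliptic function $G$.

For every quadratic polynomial $\varphi$ on $\mathbb R^m$, Itô's formula gives
$$\sup_{\text{strategies}}\mathbb E\Big[\varepsilon_k\sum_{i<T/\varepsilon_k}b_k(\pi_i)+\varphi(x+\bar v_T)\Big]=\varphi(x)+T\,G_k(\nabla^2\varphi).$$
If $\varphi$ touches $f$ locally from above at $x$, then $f(y)\le\varphi(y)+C|y-x|^3$ for all $y$. Equation (19) then gives $0\le TG(\nabla^2\varphi)+CT^{3/2}$. Letting $T\to0$ yields $G(\nabla^2\varphi)\ge0$. Touching from below gives the opposite inequality. Thus $f$ is a viscosity solution of $G(\nabla^2f)=0$ on $\mathbb R^m$.

The Evans–Krylov theorem (Caffarelli and Cabré, 1995, Theorem 6.6) states that such a solution is $C^2$ and that, for some $\alpha>0$ and all $R>0$,
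$$[\nabla^2f]_{C^\alpha(\{|x|\le R/2\})}\le CR^{-2-\alpha}\Big(\sup_{|x|\le R}|f|+R^2|G(0)|\Big).$$
The right side tends to zero as $R\to\infty$. Hence $f$ is a quadratic polynomial and $u\in\mathcal P$. This contradiction proves (11), and with it Theorem 2. ∎
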